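# Stochastic Truss Topology Optimization: A Short Proof of Convergence for Penalization and Discretization

Claude

*Autonomous unpublished manuscript*

**Abstract** Evgrafov and Patriksson justified a two-stage scheme for optimizing unilaterally constrained trusses with stochastic data. Topology problems are first replaced by sizing problems, with stress constraints handled by a penalty, and the probability measure is then discretized. We derive their convergence theorems for both stages from one finite-dimensional lemma. The lemma says that if member forces are divided by the square roots of the member volumes, and "no equilibrium" is represented by the point at infinity, then the state is continuous in the design, even where the topology changes. Convergence of the penalty method, given a positive feasible design and their directional Lipschitz assumption, then follows from Fatou's lemma. Convergence of the discretizations, for fixed geometry, bounded almost everywhere continuous data and feasible sampled scenarios, follows from bounded convergence.

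**Key words** Bilevel programming – stochastic programming – truss topology – stress constraints – penalty function – discretization

## 1 Introduction and notation

Evgrafov and Patriksson (2003a), cited below as [EP], prove two convergence results. Solutions of penalized sizing problems converge to solutions of the stress constrained weight minimization problem (their Theorem 2.4). Solutions of discretized sizing problems converge to solutions of the sizing problems (their Theorems 3.1 and 3.2). Since the scheme needs both results, we reprove both, under hypotheses no stronger than theirs.

The original proofs treat the random force field as an unknown of the optimization problem. For penalization, they combine an energy estimate with a closedness theorem and an existence proof imported from Evgrafov et al. (2003). That work extends the analysis of design-to-force mappings by Petersson (2001) and Patriksson and Petersson (2002). For discretization, they use discrete limit spaces and the semicontinuity results of Lepp (1990), together with localized equilibrium problems, recovery sequences and an upgrade from weak* to strong discrete convergence.

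We need none of these steps. After a rescaling, the equilibrium problem has a Hessian that does not depend on the design, and the penalty becomes continuous and coercive in the state. One comparison argument, Lemma 2.1, then does the work in both stages. Apart from textbook facts, the only result we quote is Hoffman's error bound, which [EP] also uses.

Several ingredients are familiar.

- The comparison argument is the classical one of parametric optimization (see Bank et al. 1983), and the rescaling is the usual normalization in weighted least squares.
- The final penalty argument and the estimate (2.2) follow [EP].
- Eliminating a unique lower-level solution is standard for stochastic programs with equilibrium constraints (Shapiro and Xu 2008; Cromvik and Patriksson 2010).
- Chen et al. (2017) use step functions and dominated convergence for strongly monotone complementarity problems with continuous data.
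- Nishioka and Kanno (2024) use extended-valued functions to treat vanishing members in eigenvalue problems.

Our contribution is the form of Lemma 2.1 and the short route from it to the theorems.

The rest of this section states the model. Section 2 treats penalization and Section 3 discretization. The appendix contains two by-products that the main proofs do not use.

### 1.1 Mechanical equilibrium

The truss has $m$ bars and $r_2$ cables, and $n=m+r_2$. We collect the member volumes in $z=(x,X)\in\mathbb R^n_+$ and the force variables in $t=(s,S)\in\mathbb R^n$. Products and square roots of vectors are componentwise.

All data are measurable functions on a complete probability space $(\Omega,\mathscr S,\mathrm P)$. They are the load $f$, the gaps $g_1$, the slacks $g_2$, the positive moduli $E,E_c$ and cable lengths $L_j$, and the geometric data $\mathsf B_i,\gamma_j,\mathsf C_1$, where $\mathsf C_1\mathsf C_1^T=\mathsf I$. Put $a_i=1/E$ for bars and $a_{m+j}=L_j^2/E_c$ for cables, and write $\mathsf Bt=\sum_i\mathsf B_i^Ts_i+\sum_jS_j\gamma_j$. Equilibrium forces solve

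$$
\min_{t,\lambda}\ \frac12\sum_{i=1}^n\frac{a_it_i^2}{z_i}+g_2^TS+g_1^T\lambda
\quad\text{s.t.}\quad \mathsf C_1^T\lambda+\mathsf Bt=f,\quad \lambda\ge0,\quad S\ge0. \tag{1.1}
$$

Here $0/0=0$, and $t_i=0$ is required whenever $z_i=0$.

The constraints give $\lambda=\mathsf C_1(f-\mathsf Bt)$. After this substitution they take the form $\mathsf At\le h$, and the linear part of the energy takes the form $b^Tt+c$. The matrix $\mathsf A$ depends only on $(\mathsf B,\mathsf C_1)$, and $\mathsf A,h,b,c$ are polynomials in the data.

The stress constraints are $\ell_i|t_i|\le\sigma_iz_i$. Here $\sigma_i>0$ is the stress limit, $\ell_i=1$ for bars, and $\ell_{m+j}=L_j$ for cables. In [EP] the lengths enter these constraints and the penalty as constants. We allow the $\ell_i$ to be bounded positive random variables; in the compliance problem, where they play no role, we set $\ell_i=1$. Write

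$$d=(\mathsf A,h,a,b,c,\ell),\qquad K(d)=\{t\mid \mathsf At\le h\}.$$

Only data vectors with $a>0$ are considered.

Now substitute $t=\sqrt z\,y$. Problem (1.1) becomes

$$
\min_y\ e(z,d,y):=\frac12\sum_{i=1}^na_iy_i^2+b^T(\sqrt z\,y)+c
\quad\text{s.t.}\quad \mathsf A(\sqrt z\,y)\le h. \tag{1.2}
$$

This is a strictly convex quadratic program for every $z\ge0$. If it is feasible, let $y(z,d)$ be its unique solution and $\varphi(z,d)$ its optimal value. If $z_i=0$, then $y_i$ occurs only in the term $\frac12a_iy_i^2$, so $y_i(z,d)=0$. Hence $t(z,d):=\sqrt z\,y(z,d)$ is the unique equilibrium force, and $\varphi(z,d)$ is its energy.

If (1.2) is infeasible, there is no equilibrium, and we put $y(z,d)=\infty$ and $\varphi(z,d)=+\infty$. Convergence to $\infty$ means that the norm tends to infinity.

We write $y(z,\omega)$ for $y(z,d(\omega))$, and similarly for other functions. Lemma 2.2 shows that these are measurable in $\omega$. Since the design determines the state, we state all problems in terms of $z$. A solution in the sense of [EP] is an optimal design together with its forces $t(z,\cdot)$.

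### 1.2 Stochastic minimum compliance problem

Let $\bar z$ be a finite upper bound on the design, and let $v,V$ be the volume limits. The problem $(\mathscr P_1^\varepsilon)$ is

$$
\min_z\int_\Omega\varphi(z,\omega)\,\mathrm P(d\omega)
\quad\text{s.t.}\quad \varepsilon\mathbf 1\le z\le\bar z,\quad \mathbf 1^Tx\le v,\quad \mathbf 1^TX\le V.
$$

The topology problem $(\mathscr P_1)$ is the case $\varepsilon=0$.

### 1.3 Stochastic stress constrained weight minimization problem

Let $w(z)=\rho_1\mathbf 1^Tx+\rho_2\mathbf 1^TX\ge0$ be the weight. The problem $(\mathscr P_2)$ is to minimize $w$ over those designs $0\le z\le\bar z$ that almost surely have an equilibrium satisfying the stress constraints.

## 2 Penalization

With $y=y(z,d)$ and $t=t(z,d)$, the penalty of [EP] is

$$
G(z,d):=\sum_{i=1}^n\frac{[\ell_i|t_i|-\sigma_iz_i]_+^2}{z_i}
=\sum_{i=1}^n\big[\ell_i|y_i|-\sigma_i\sqrt{z_i}\,\big]_+^2. \tag{2.1}
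$$

We put $G(z,d)=+\infty$ if $y=\infty$, and define $\Phi(z)=\int_\Omega G(z,\omega)\,\mathrm P(d\omega)$. A design $0\le z\le\bar z$ is feasible in $(\mathscr P_2)$ exactly when $\Phi(z)=0$.

Let $\mu(\varepsilon)>0$ satisfy $\mu(\varepsilon)\to\infty$ and $\varepsilon\mu(\varepsilon)\to0$ as $\varepsilon\downarrow0$. The penalized problem $(\bar{\mathscr P}_2^\varepsilon)$ is

$$
\min_z\ w(z)+\mu(\varepsilon)\Phi(z)\quad\text{s.t.}\quad\varepsilon\mathbf 1\le z\le\bar z+\varepsilon\mathbf 1 .
$$

Part (i) of the next lemma serves this section, and part (ii) serves Section 3. Part (ii) uses the error bound of Hoffman (1952): for every matrix $\mathsf A$ there is a constant $\kappa$ such that

$$\operatorname{dist}\big(t,\{t'\mid\mathsf At'\le h\}\big)\le\kappa\,\|[\mathsf At-h]_+\|$$

for all $t$ and all $h$ for which this polyhedron is nonempty.

**Lemma 2.1** *Let $(z_k,d_k)\to(z,d)$, where $z_k\ge0$. Suppose that either*

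*(i) $d_k=d$ for all $k$, or*

*(ii) $z>0$, all $d_k$ have the same matrix $\mathsf A$, and all $K(d_k)$ are nonempty.*

*Then $y(z_k,d_k)\to y(z,d)$ in $\mathbb R^n\cup\{\infty\}$.*

*Proof* Write $y_k=y(z_k,d_k)$ and $y=y(z,d)$. Every finite cluster point of $\{y_k\}$ is feasible in (1.2) at $(z,d)$. If $y=\infty$ there is therefore no such point, and $y_k\to\infty$.

Let $y$ be finite and $t=\sqrt z\,y$. Choose $t_k\in K(d_k)$ with $t_k\to t$. In case (i) take $t_k=t$, and in case (ii) use Hoffman's bound. For large $k$, define

$$
p_{k,i}=t_{k,i}/\sqrt{z_{k,i}}\ \text{ if }z_i>0,\qquad p_{k,i}=0\ \text{ if }z_i=0 .
$$

In both cases $\sqrt{z_k}\,p_k=t_k$, so $p_k$ is feasible at $(z_k,d_k)$. Also $p_k\to y$, because $y_i=0$ whenever $z_i=0$. Thus $y_k$ is finite for large $k$, and

$$e(z_k,d_k,y_k)\le e(z_k,d_k,p_k)\to e(z,d,y).$$

Since $a_k\to a>0$, the left side is at least $\alpha\|y_k\|^2-\beta$ for some constants $\alpha>0$ and $\beta$. So $y_k$ is eventually bounded. Each cluster point is feasible and has energy at most $e(z,d,y)$. By uniqueness it equals $y$. ∎

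**Lemma 2.2** *For each $z\ge0$ the function $y(z,\cdot)$ is measurable. The function $\Phi:\mathbb R^n_+\to[0,\infty]$ is lower semicontinuous (l.s.c.).*

*Proof* Fix $z$. For compact $Q\subset\mathbb R^n$, let $\varphi_Q(d)$ be the value of (1.2) with the added constraint $y\in Q$. By compactness, $\varphi_Q$ is l.s.c. in $d$. Hence $\varphi(z,\cdot)=\inf_{N\in\mathbb N}\varphi_{[-N,N]^n}$ is a Borel function. Therefore

$$\{d\mid y(z,d)\in Q\}=\{d\mid\varphi_Q(d)=\varphi(z,d)<\infty\}$$

is a Borel set, which proves measurability.

The last expression in (2.1) is continuous in $(z,y)$, and it tends to infinity when $y\to\infty$ with $z$ bounded. By Lemma 2.1(i), $G(\cdot,\omega):\mathbb R^n_+\to[0,\infty]$ is continuous for each $\omega$. Fatou's lemma now shows that $\Phi$ is l.s.c. ∎

We need the Lipschitz assumption of [EP] only in the direction $\mathbf 1$.

**Assumption 1** *For each design $z$ feasible in $(\mathscr P_2)$ there is a function $\tau\in L_2(\Omega,\mathrm P)$ such that, for all sufficiently small $\varepsilon>0$,*

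$$\|t(z+\varepsilon\mathbf 1,\omega)-t(z,\omega)\|\le\varepsilon\tau(\omega)\quad\text{a.s.}$$

**Theorem 2.3** ([EP], Theorem 2.4) *Let Assumption 1 hold, and suppose that $(\mathscr P_2)$ has a feasible design $z^0\ge\varepsilon_0\mathbf 1$ with $\varepsilon_0>0$. Then $(\bar{\mathscr P}_2^\varepsilon)$ has an optimal solution for every $0<\varepsilon\le\varepsilon_0$.*

*If $\varepsilon_k\downarrow0$, $z_k$ solves $(\bar{\mathscr P}_2^{\varepsilon_k})$ and $z_k\to z^*$, then $z^*$ solves $(\mathscr P_2)$ and $t(z_k,\cdot)\to t(z^*,\cdot)$ almost surely.*

*Proof* By Lemma 2.2, $(\bar{\mathscr P}_2^\varepsilon)$ minimizes an l.s.c. function over a compact box. The box contains $z^0$, where the function is finite. So a minimizer exists, and it has an equilibrium almost surely.

Let $z$ be any feasible design of $(\mathscr P_2)$, and put $\delta=t(z+\varepsilon\mathbf 1,\omega)-t(z,\omega)$. Since $\ell_i|t_i(z,\omega)|\le\sigma_iz_i$ almost surely, Assumption 1 gives, for small $\varepsilon$,

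$$
\Phi(z+\varepsilon\mathbf 1)\le\int_\Omega\sum_{i=1}^n\frac{\ell_i^2\delta_i^2}{z_i+\varepsilon}\,d\mathrm P
\le\varepsilon\,\|\ell\|_\infty^2\|\tau\|_{L_2}^2. \tag{2.2}
$$

Comparing $z_k$ with $z+\varepsilon_k\mathbf 1$ and using $\varepsilon_k\mu(\varepsilon_k)\to0$, we get

$$w(z_k)+\mu(\varepsilon_k)\Phi(z_k)\le w(z)+o(1).$$

It follows that $w(z^*)\le w(z)$. Since $\mu(\varepsilon_k)\to\infty$, it also follows that $\Phi(z_k)\to0$, and hence $\Phi(z^*)=0$ by lower semicontinuity. As $0\le z^*\le\bar z$, the design $z^*$ is feasible and optimal.

In particular $y(z^*,\cdot)$ is finite almost surely, and Lemma 2.1(i) gives the convergence of the forces. ∎

Almost sure convergence identifies any limit of the forces, whether it is taken in probability or weakly or strongly in $L_p$. So every limit point of the design–force pairs solves $(\mathscr P_2)$, as [EP] asserts. Their essential boundedness assumptions on the data of (1.1) were not used.

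### 2.1 An example

**Example 2.4** The one-bar truss with a cable from [EP] shows why $y$ is a convenient state. Here $a=(1,1)$, $b=0$, $s+S=f$ and $S\ge0$.

For $f<0$ and $x>0$ we have $t=(f,0)$ and $y=(f/\sqrt x,0)$. As $x\downarrow0$, the forces stay constant although the limiting design has no equilibrium. The scaled state detects this by tending to $\infty$.

For $f>0$ and $x>0$ we have $y=f(\sqrt x,\sqrt X)/(x+X)$. As $X\downarrow0$, the cable stress $S/X$ tends to $f/x\neq0$, but $y$ passes continuously to the state of the truss without a cable.

## 3 Discretization

Let $\Omega$ be a compact metric space whose Borel sets belong to $\mathscr S$. For each $k$ we are given cells $\Omega_1^k,\dots,\Omega_k^k$ and a probability measure $\mathrm P_k$ on nodes $\omega_1^k,\dots,\omega_k^k$. The assumptions of [EP] are as follows.

- (M1)–(M3) The cells partition $\Omega$ and have positive probability.
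- (M4) $\max_l\operatorname{diam}\Omega_l^k\to0$.
- (M5) $\mathrm P(\partial\Omega_l^k)=0$.
- (M6) $\omega_l^k\in\Omega_l^k$.
- (M7) $\max_l\mathrm P_k(\omega_l^k)/\mathrm P(\Omega_l^k)\to1$.

Let $\mathscr S_0$ be the algebra generated by all the cells. A real function $u$ is $\mathscr S_0$-measurable if its level sets $\{u<q\}$ belong to $\mathscr S_0$.

- (D1) The data are $\mathscr S_0$-measurable.
- (D2) $f,g_1,g_2$ and all $a_i$ are bounded.
- (D3) $\mathsf C_1,\mathsf B_i,\gamma_j$ are constant.
- (D4) All $1/a_i$ are bounded.

Fix $\varepsilon>0$. Both $(\mathscr P_1^\varepsilon)$ and $(\bar{\mathscr P}_2^\varepsilon)$ minimize a function $J$ over a compact set $Z$ of positive designs, and their discretizations minimize $J_k$ over $Z$, where

$$
J(z)=\int_\Omega F(z,\omega)\,\mathrm P(d\omega),\qquad J_k(z)=\sum_{l=1}^kF(z,\omega_l^k)\,\mathrm P_k(\omega_l^k).
$$

The integrand is $F=\varphi$ for the first problem and $F=w+\mu(\varepsilon)G$ for the second.

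The theorems of [EP] concern weak* discrete limits (their Definition A.2), and we need only one consequence of that definition. If $(z_k,t(z_k,\cdot))$ has such a limit $(z^*,\tilde t)$, where $\tilde t\in L_\infty$, then $z_k\to z^*$ and

$$
\sum_{l=1}^ku(\omega_l^k)\,t(z_k,\omega_l^k)\,\mathrm P_k(\omega_l^k)\to\int_\Omega u\,\tilde t\,d\mathrm P \tag{3.1}
$$

for every bounded $\mathscr S_0$-measurable $u$. The density of these test functions in $L_1$ is part of the setting of that definition ([EP], Section A.2). It holds automatically when $\mathscr S$ is the completed Borel $\sigma$-algebra.

Define $\pi_k:\Omega\to\Omega$ by $\pi_k=\omega_l^k$ on $\Omega_l^k$. The next lemma is a variant of the elementary direction of the quadrature theorem of Vainikko (1971).

**Lemma 3.1** *Assume (M1)–(M7).*

*(i) Every $\mathscr S_0$-measurable $u$ is continuous almost everywhere, and $u\circ\pi_k\to u$ almost surely.*

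*(ii) If the functions $H_k$ are uniformly bounded on the nodes and $H_k\circ\pi_k\to H$ almost surely, then $\sum_lH_k(\omega_l^k)\mathrm P_k(\omega_l^k)\to\int_\Omega H\,d\mathrm P$.*

*Proof* (i) Sets with null boundary form an algebra, which contains $\mathscr S_0$ by (M5). Each discontinuity point of $u$ lies on the boundary of $\{u<q\}$ for some rational $q$, so these points form a null set. Finally, $\pi_k(\omega)\to\omega$ by (M4) and (M6).

(ii) Put $r_k=\mathrm P_k(\omega_l^k)/\mathrm P(\Omega_l^k)$ on $\Omega_l^k$. The sum equals $\int(H_k\circ\pi_k)\,r_k\,d\mathrm P$. Since $\int r_k\,d\mathrm P=1$, (M7) gives

$$\|r_k-1\|_{L_1}=2\int_\Omega[r_k-1]_+\,d\mathrm P\to0.$$

The claim follows by bounded convergence. ∎

**Theorem 3.2** ([EP], Theorems 3.1 and 3.2) *Assume (M1)–(M7) and (D1)–(D4). Suppose that, for some positive design, problem (1.1) is feasible at every node $\omega_l^k$. Let $z_k$ minimize $J_k$ over $Z$.*

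*If $z_k\to z^*$ along a subsequence, then $z^*$ minimizes $J$ over $Z$, and along that subsequence $t(z_k,\pi_k(\cdot))\to t(z^*,\cdot)$ boundedly and almost surely. Moreover, every weak\* discrete limit point of $\{(z_k,t(z_k,\cdot))\}$ solves the limiting problem, $(\mathscr P_1^\varepsilon)$ or $(\bar{\mathscr P}_2^\varepsilon)$ respectively.*

*Proof* Let $D$ be the closure of the set of all sampled data $d(\omega_l^k)$. By (D2)–(D4), $D$ is compact, and on $D$ the matrix $\mathsf A$ is constant and $a>0$. The vectors $h$ for which $\mathsf At\le h$ is solvable form a finitely generated cone, which is closed. Hence $K(d)\ne\emptyset$ for all $d\in D$.

By Lemma 2.1(ii), $y$ is finite and continuous on the compact set $Z\times D$. Therefore $t$ and $F$ are continuous and bounded there.

By (D1) and Lemma 3.1(i), $d\circ\pi_k\to d$ almost surely. In particular, $d(\omega)\in D$ almost surely. Thus, for any sequence $\zeta_k\to\zeta$ in $Z$,

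$$
F(\zeta_k,\pi_k(\cdot))\to F(\zeta,\cdot),\qquad t(\zeta_k,\pi_k(\cdot))\to t(\zeta,\cdot) \tag{3.2}
$$

boundedly and almost surely. Lemma 3.1(ii) gives $J_k(\zeta_k)\to J(\zeta)$. Along the given subsequence we obtain, for every $z\in Z$,

$$J(z^*)=\lim J_k(z_k)\le\lim J_k(z)=J(z).$$

Together with (3.2), this proves the first assertion.

Now let $(z^*,\tilde t)$ be a weak* discrete limit point. By (3.2) and Lemma 3.1, the left side of (3.1) tends to $\int u\,t(z^*,\cdot)\,d\mathrm P$ along the corresponding subsequence. The test functions are dense in $L_1$, so $\tilde t=t(z^*,\cdot)$ almost surely. ∎

[EP] also assumes that the limiting problem has an optimal solution with essentially bounded energy. That hypothesis was not needed.

## 4 Concluding remarks and further research

The scaled state is continuous in the design on the whole nonnegative orthant. At positive designs with fixed geometry, it is jointly continuous in the design and the feasible data. The first fact gives the penalization theorem and the second gives the discretization theorem.

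As in [EP], the results concern global minimizers. We do not address stationary points, discretization with random geometry, or a simultaneous passage to the limit in $\varepsilon$ and $k$ for weight minimization. The last of these is delicate because that problem is unstable under changes of the measure (Evgrafov and Patriksson 2003b).

## A Two by-products

### A.1 Penalization without Assumption 1

[EP] leaves Assumption 1 unverified for its crane example. For fixed geometry and bounded data, the standard monotonicity argument for variational inequalities makes the assumption unnecessary.

**Proposition A.1** *Suppose that (D3) holds and that $g_1,g_2,a_i,1/a_i,1/\ell_i$ are essentially bounded. Then Theorem 2.3 holds without Assumption 1.*

*Proof* The assumption was used only to show that $\Phi(z+\varepsilon\mathbf 1)=O(\varepsilon)$ for feasible $z$. Fix such a $z$, and fix $\omega$ outside a null set. Put $t=t(z,\omega)$ and $I=\{i\mid z_i>0\}$, and let $\mathsf A_I$ consist of the columns of $\mathsf A$ indexed by $I$.

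The optimality conditions give a multiplier $\nu\ge0$ with

$$\nu^T(h-\mathsf At)=0,\qquad (\mathsf A^T\nu)_i=-a_it_i/z_i-b_i\quad(i\in I).$$

The stress constraints bound the last expression uniformly in $\omega$. By Carathéodory's theorem we may take $\nu$ supported on linearly independent rows of $\mathsf A_I$. There are finitely many such sets of rows, so $\nu$ and $\eta:=-b-\mathsf A^T\nu$ are bounded uniformly in $\omega$. Note that $a_it_i=z_i\eta_i$ for all $i$.

Let $z'=z+\varepsilon\mathbf 1$, $t'=t(z',\omega)$ and $\delta=t'-t$. Feasibility and optimality of $t'$ give, respectively,

$$(\eta+b)^T\delta=\nu^T(h-\mathsf At')\ge0,\qquad\sum_i(a_it_i'/z_i'+b_i)\delta_i\le0.$$

Subtracting and using $a_it_i'-z_i'\eta_i=a_i\delta_i-\varepsilon\eta_i$, we get $\sum_ia_i\delta_i^2/z_i'\le\varepsilon\sum_i\eta_i\delta_i/z_i'$. By the Cauchy–Schwarz inequality,

$$
\sum_i\frac{a_i\delta_i^2}{z_i'}\le\varepsilon^2\sum_i\frac{\eta_i^2}{a_iz_i'}\le\varepsilon\sum_i\frac{\eta_i^2}{a_i}.
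$$

The first inequality in (2.2) now gives $\Phi(z')=O(\varepsilon)$. ∎

### A.2 Simultaneous limits for compliance

Section 5 of [EP] asks whether, for compliance, $\varepsilon$ may be decreased while the discretization is refined. For the optimal designs the answer is yes under the assumptions of Section 3. The proof is an epi-convergence argument in the spirit of Pennanen and Koivu (2005).

**Proposition A.2** *Assume (M1)–(M7), (D1)–(D4) and the feasibility hypothesis of Theorem 3.2. Let $\varepsilon_k\downarrow0$, and let $z_k$ solve the $k$th discretization of $(\mathscr P_1^{\varepsilon_k})$. Then every limit point $z^*$ of $\{z_k\}$ solves $(\mathscr P_1)$.*

*Proof* Let $Z_0$ be the design set of $(\mathscr P_1)$, take $F=\varphi$, and let $D$ and $r_k$ be as in Section 3. On $Z_0\times D$ the function $\varphi$ is bounded below by a constant $-M$. It is also l.s.c. there, because bounded energy bounds the scaled states and their cluster points are feasible in (1.2).

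Pass to a subsequence with $z_k\to z^*$ and $r_k\to1$ almost surely. Fatou's lemma, applied to $(\varphi(z_k,\pi_k(\cdot))+M)\,r_k$, gives $J(z^*)\le\liminf J_k(z_k)$.

Every positive $z\in Z_0$ is admissible in the $k$th problem for large $k$. By the proof of Theorem 3.2,

$$J(z^*)\le\lim J_k(z)=J(z)<\infty.$$

Finally, $J$ is convex, because the energy in (1.1) is jointly convex in $(z,t,\lambda)$. For arbitrary $z\in Z_0$ and $0<\theta<1$, the design $(1-\theta)z+\theta z_1$ is positive and belongs to $Z_0$. Hence $J(z^*)\le(1-\theta)J(z)+\theta J(z_1)$. Letting $\theta\downarrow0$ completes the proof. ∎
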